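\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Sreg}{S_{\mathrm{reg}}}
\newcommand{\Sconf}{S_{\mathrm{conf}}}

\title{An Exponential Time Threshold for Glauber Dynamics\\
in Large Degree Ising Spin Glasses at the Glass Temperature Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

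\begin{abstract}
\noindent
Glassy dynamics are expected to stall at marginally stable states and to miss
stable local optima for an exponentially long time. We prove a form of this
prediction for Glauber dynamics and simulated annealing in the Ising pure
$p$-spin glass, for large fixed $p$ and a uniformly random start. Let
$\beta_*=\sqrt{2\log p/p}$. We allow any nondecreasing schedule of inverse
temperatures $\beta_t$ bounded by a constant multiple of $\beta_*$, including
a sudden quench. Until time $e^{cN/p}$, where $N$ is the number of spins, the
energy per spin follows $\min(\beta_t,\beta_*)$ with a delay of at most one
sweep and an error of at most $\gamma\beta_*$. Here $\gamma>0$ is arbitrary,
provided $p$ is large enough. During this time the dynamics visits no gapped
state whose gap is $\gamma$ times the typical local field at energy $\beta_*$.
The proof combines a pointwise bound on the law of the dynamics with a
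confinement property of the landscape. For any fixed temperature and large $p$
we prove a weaker statement: to leading exponential order, the dynamics reaches
a given energy no faster than random guessing.
\end{abstract}

\section{Introduction}

A mean-field spin glass that is cooled from a random configuration is predicted
to relax quickly to a threshold energy, where the available states are
marginally stable \cite{CK93}. Better and more stable states exist in abundance,
but finding one is believed to take time exponential in the number $N$ of spins.
It was conjectured in \cite{BAKZ22,MSS24} that stable local optima are hard to
find for all efficient algorithms.

Huang and Sellke \cite{HS25} proved two results in this direction. In the
Sherrington--Kirkpatrick model, polynomials of degree $o(N)$ do not find gapped
states. In spherical models without external field, Langevin dynamics does not
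find wells in time independent of $N$. The first result points to an exponential
running time, but only through the low degree heuristic. The second concerns a
physical dynamics, but only on bounded time-scales. Both proofs use stability of
the algorithm under small perturbations, and the available stability estimates
for a Markov chain deteriorate as it runs. This leaves a basic question:
\emph{does the dynamics itself, from a random start, miss the stable local optima
for exponentially long?}

We answer this question positively for Glauber dynamics in the Ising pure
$p$-spin model with $p$ large, at inverse temperatures up to any constant
multiple of that of the dynamical glass transition, and for gaps proportional to
the typical local field. We also determine the energy throughout this
exponentially long period, with a constant that is sharp as $p\to\infty$. The
cooling may be arbitrarily fast or slow.

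\subsection{Model and Main Results}

Let $\Sigma_N=\{-1,1\}^N$. For IID standard Gaussians $g_{i_1,\dots,i_p}$, the
pure $p$-spin Hamiltonian is
\[
H_N(\sigma)=N^{-\frac{p-1}{2}}\sum_{i_1,\dots,i_p=1}^N
g_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\qquad
\bbE[H_N(\sigma)H_N(\sigma')]=N\big(\langle\sigma,\sigma'\rangle/N\big)^p .
\]
Write $\sigma^i$ for $\sigma$ with its $i$-th spin reversed. We use the notion of
stable local optimum from \cite{HS25}.

\begin{definition}
For $\Gamma,\delta>0$, a configuration $\sigma\in\Sigma_N$ is
\textbf{$(\Gamma,\delta)$-gapped} if at most $\delta N$ indices $i$ satisfy
$(H_N(\sigma)-H_N(\sigma^i))/2<\Gamma$.
\end{definition}

A \emph{schedule} is a deterministic, nondecreasing, right-continuous function
$t\mapsto\beta_t\ge0$ on $[0,\infty)$, which may depend on $N$ and $p$. We set
$\beta_t=0$ for $t<0$. The associated Glauber dynamics $(\sigma_t)_{t\geq0}$
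starts from a uniformly random $\sigma_0$ independent of $H_N$. At time $t$ it
jumps from $\sigma$ to $\sigma^i$ with rate
\[
\frac{1}{1+\exp\big(\beta_t(H_N(\sigma)-H_N(\sigma^i))\big)} .
\]
Each spin is resampled at rate $1$, so one unit of time is one sweep. A constant
schedule is a sudden quench, and a general one is simulated annealing. The
relevant scale for both inverse temperature and energy per spin is
\[
\beta_*=\sqrt{\frac{2\log p}{p}} .
\]
At energy $N\beta_*$, the typical value of $(H_N(\sigma)-H_N(\sigma^i))/2$ is
about $p\beta_*$.

\begin{theorem}\label{thm:main}
For any $B\ge1$ and $\gamma\in(0,1)$ there exist $c>0$ and $p_0$ such that the
following holds for $p\ge p_0$ and $N\ge N_0(B,\gamma,p)$. For every schedule
with $\sup_t\beta_t\le B\beta_*$, with probability at least $1-e^{-cN/p}$ over
the disorder and the dynamics, for all $0\le t\le e^{cN/p}$:
\begin{enumerate}[label=(\Roman*)]
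\item\label{it:energy}
$\displaystyle
\min(\beta_{t-1},\beta_*)-\gamma\beta_*
\;\le\;\frac{H_N(\sigma_t)}{N}\;\le\;
\min(\beta_t,\beta_*)+\gamma\beta_*$.
\item\label{it:gapped}
$\sigma_t$ is not $(\gamma p\beta_*,1/p)$-gapped.
\end{enumerate}
\end{theorem}

For example, after a quench to $\beta=100\beta_*$ the energy per spin reaches
about $\beta_*$ within one sweep. Exponentially many further sweeps do not
improve it to leading order, although the equilibrium value is $100\beta_*$.
Moreover, the states excluded by part~\ref{it:gapped} are the typical ones in
equilibrium.

\begin{proposition}\label{prop:gibbs}
Fix $\gamma>0$ and $b>1+\gamma$, and let $p\ge p_0(b,\gamma)$. Under the Gibbs
measure proportional to $e^{b\beta_*H_N}$, the mass of the
$(\gamma p\beta_*,1/p)$-gapped states tends to $1$ in probability as
$N\to\infty$.
\end{proposition}

Theorem~\ref{thm:main} does not cover inverse temperatures that stay fixed as
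$p$ grows. There a much simpler argument gives a cruder bound on the energy,
valid for longer times.

\begin{theorem}\label{thm:fixed}
Fix $\beta\geq0$, $E>0$ and $0<\alpha<E^2/2$. There exist $c>0$ and $p_0$ such
that for $p\ge p_0$ and $N$ sufficiently large, Glauber dynamics at the constant
inverse temperature $\beta$ satisfies
\[
\bbP\big[H_N(\sigma_t)\ge EN\text{ for some }t\le e^{(E^2/2-\alpha)N}\big]
\le e^{-cN}.
\]
\end{theorem}

A uniformly random configuration has energy at least $EN$ with probability
$e^{-NE^2/2+o(N)}$. So in this regime the dynamics is essentially no faster than
random guessing.

\subsection{Discussion of Earlier Work and Limitations}

\paragraph{Bounded times.}
Upper bounds on the energy of Langevin dynamics from a random start were proved
by stability arguments in \cite{GJW20,Sel23}. The closest result to
Theorem~\ref{thm:main}\ref{it:energy} is due to Sellke \cite{Sel23}, who
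identified the energy of pure spherical models in the low temperature limit. His
lower bound persists for exponential time, while his upper bound is for
dimension-free time. For Ising spins, \cite{DGPZ25} characterizes a bounded
number of sweeps of sequential dynamics in the Sherrington--Kirkpatrick model.

\paragraph{Slow mixing and shattering.}
The value $\beta_*$ is the large $p$ asymptotic of the predicted dynamical
transition \cite{FLPR12}. Shattering of the Gibbs measure for large $p$ was
proved in \cite{GJK23}, and down to $(1+o_p(1))\beta_*$ by El Alaoui
\cite{EA24}. Exponentially slow mixing is known from \cite{BJ18,GJK23,KW26}.
Such results show that the dynamics is slow to \emph{leave} certain sets. They
do not prevent it from quickly \emph{entering} a deep state from a random start.
In particular, a chain could cross the shattered energy levels through
exponentially rare configurations. Ruling this out is the main task below.

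\paragraph{Long times from a natural start.}
Exponential time-scales have been analyzed for random hopping dynamics, whose
trajectory ignores the Hamiltonian \cite{BBC08}, and for Metropolis dynamics in
the random energy model \cite{CW17}. For cliques in dense random graphs, Chen,
Mossel and Zadik \cite{CMZ25} extended Jerrum's bottleneck argument \cite{Jer92}
to superpolynomial lower bounds from the empty initialization. Our proof of
Theorem~\ref{thm:fixed} is a bottleneck argument in this spirit.

\paragraph{Limitations.}
We do not prove the full prediction described at the start of the paper. Our
results need $p$ large and say nothing about the Sherrington--Kirkpatrick model.
The excluded gaps are an arbitrarily small fraction of the typical local field,
but are not arbitrarily small for a given $p$. The energy is determined only to
leading order in $p$; at fixed $p$ it is predicted to depend on the schedule
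\cite{MRT04}. Finally, the assumption $\beta_t\le B\beta_*$ is used in an
essential way, and neither theorem covers zero temperature.

\subsection{Proof Ideas}

At energy $aN\beta_*$ with $a>0$, a typical configuration has about $Np^{-a^2}$
spins whose reversal raises the energy. Reversing order $N/p$ spins refreshes the
local fields. So for $a<1$ the supply of such spins renews itself, while for
$a>1$ it should run out. The difficulty is that over exponentially many steps the
dynamics might seek out atypical configurations. We address this in two steps.

\paragraph{The law of the dynamics stays flat.}
Proposition~\ref{prop:density} shows that at energies up to the threshold, no
configuration is much more likely than under the uniform measure on its energy
level. This is an approximate form of the flat measure hypothesis of Edwards
(see \cite{BK01}). The proof constructs a supersolution of the forward equation.
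Below the threshold we use the reciprocal of the density of states, slightly
tilted. It is a strict supersolution wherever the local fields have a typical
empirical distribution, however large $B$ is. Near and above the threshold we
switch to the Gibbs weight. This loses a factor $e^{\beta\Delta H}$ across an
energy window $\Delta H$, which is affordable for a thin window when
$\beta\le B\beta_*$.

\paragraph{Most entrances lead to shallow traps.}
Given a configuration just above the threshold, we enlarge a set $U$ of free
coordinates until no block of other coordinates is soft or raises the energy
appreciably. Each enlargement costs more in probability than it gains in entropy.
Lemma~\ref{lem:confine} deduces that for all but a small fraction of starting
points, the procedure stops at a subcube containing no high energy. The dynamics
then drifts toward this subcube for as long as it stays above the threshold. The
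exponential rate of the exceptional fraction does not shrink with the window, so
it beats the loss in the first step.

Balancing new coordinates against their probability cost is an idea from the
multi-overlap gap arguments of \cite{RV17,Wei22}. As with the conditional
obstruction in \cite{HS25}, our landscape statement concerns the surroundings of
a given point and is not required to hold everywhere. The density bound plays the
role that stability of the algorithm plays there.

\subsection{Notations and Preliminaries}

We work in the rescaled variables
\[
\Lambda=\frac{N\log p}{p},\qquad
h(\sigma)=\frac{H_N(\sigma)}{N\beta_*},\qquad
x_i(\sigma)=\frac{N}{2p}\big(h(\sigma)-h(\sigma^i)\big),\qquad
b_t=\frac{\beta_t}{\beta_*},\qquad m_t=\min(b_t,1).
\]
We call $h$ the height. Thus $h(\sigma)\sim\cN(0,\frac1{2\Lambda})$ and
$\beta_tH_N=2b_t\Lambda h$. A configuration is $(\gamma p\beta_*,1/p)$-gapped
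exactly when at most $N/p$ indices have $x_i<\gamma$. Spin $i$ flips at rate
$(1+p^{4b_tx_i})^{-1}$, so the forward equation is
$\partial_tu=\cL_{b_t}u$, where
\begin{equation}\label{eq:forward}
\cL_bf(\sigma)=\sum_{i=1}^N\left[
\frac{f(\sigma^i)}{1+p^{-4bx_i(\sigma)}}-\frac{f(\sigma)}{1+p^{4bx_i(\sigma)}}
\right].
\end{equation}
Detailed balance gives $\cL_be^{2b\Lambda h}=0$.

In Sections~\ref{sec:flat} and~\ref{sec:hard} we fix $B,\gamma$ and set
$\eta=\gamma/10$. We then choose $\eps>0$ sufficiently small, with $1/\eps$ an
integer, and put
\[
c=10^{-5}\eps^2,\qquad T=e^{cN/p}.
\]
Next $p$ is taken large, and finally $N$. Constants $C$ depend only on $B$ and
may change from line to line, so we may assume $C\eps\le\eta^2/2$. The notation
$o(1)$ refers to the limit $N\to\infty$ followed by $p\to\infty$. In particular
$T$, $e^{O(N/p)}$ and all polynomials in $N$ are $e^{o(1)\Lambda}$.

\begin{lemma}\label{lem:fields}
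Fix $\sigma\in\Sigma_N$ and condition on $h(\sigma)=u$. There are IID Gaussians
$\xi_1,\dots,\xi_N$, with mean $(1+O_p(1/N))u$ and variance
$(1+O_p(1/N))/(2\log p)$, such that
\[
\bbP\Big[\max_i|x_i(\sigma)-\xi_i|>p^{-1/4}\Big]\le2e^{-N/(2\sqrt p)} .
\]
\end{lemma}

\begin{proof}
Let $\rho_j=(1-2j/N)^p$ and $\kappa=N^2/(8p^2\Lambda)$. Conditionally, the $x_i$
have mean $\frac N{2p}(1-\rho_1)u$, variance $\kappa(1-\rho_1^2)$, and pairwise
covariance $\kappa(\rho_2-\rho_1^2)\le0$. Hence their fluctuations can be written
as $\sqrt v\,(g_i-\vartheta\bar g)$. Here
$v=\kappa(1-\rho_2)=(1+O_p(1/N))/(2\log p)$, $\vartheta\in[0,1]$, and the $g_i$
are IID standard Gaussians with average $\bar g$. Define $\xi_i$ by dropping the
term $\vartheta\bar g$, and use $\bar g\sim\cN(0,1/N)$.
\end{proof}

We also record the form of the maximum principle that we use.

\begin{lemma}\label{lem:comparison}
Let $A\subseteq\Sigma_N$ and $\lambda\ge-N$. On a time interval with left
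endpoint $s$, suppose $u_t$ is bounded and solves $\partial_tu_t=\cL_{b_t}u_t$ on
$A$. Let $\Psi_t\ge0$, and suppose that on $A$ it is nondecreasing in $t$ and
satisfies $\cL_{b_t}\Psi_t\le\lambda\Psi_t$. Assume that
$u_t\le e^{\lambda(t-s)}\Psi_t$ holds on $A$ at time $s$, and at all times on the
neighbors of $A$ outside $A$. Then it holds on $A$ at all times.
\end{lemma}

\begin{proof}
The matrix $N+\cL_b$ has nonnegative entries, and on $A$,
\[
u_t=e^{-N(t-s)}u_s+\int_s^te^{-N(t-t')}(N+\cL_{b_{t'}})u_{t'}\,dt' .
\]
The function $e^{\lambda(t-s)}\Psi_t$ satisfies the same relation with $\geq$ in
place of equality. Subtract, and apply Gr\"onwall's inequality to
$\max_A(u_t-e^{\lambda(t-s)}\Psi_t)_+$.
\end{proof}

\section{The Law of the Dynamics Stays Flat}\label{sec:flat}

In this section we bound the probability that the dynamics is at any given
configuration. The supersolution used below the threshold is
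\[
\psi(\sigma)=2^{-N}\exp\big(\Lambda\,(h(\sigma)+\eps)_+^2\big).
\]

\subsection{Preliminary Estimates}

\begin{definition}\label{def:regular}
A configuration $\sigma$ with $u=h(\sigma)\in(-1/2,2)$ is \textbf{regular} if the
following hold, and \textbf{irregular} otherwise.
\begin{enumerate}[label=(\alph*)]
\item\label{it:drift}
If $u<1-2\eps$, then $\cL_b\psi(\sigma)\le-3\Lambda\psi(\sigma)$ for all
$b\in[(u+\eps)_++\eps,\,B]$.
\item\label{it:tail}
If $u\ge1$, then
$\sum_{i:\,x_i(\sigma)>\eps/2}p^{-3x_i(\sigma)}\le Np^{-1-\eps/4}$.
\item\label{it:nogap}
If $u\le1+\gamma/2$, then more than $N/p$ indices have $x_i(\sigma)<\gamma$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
For any fixed $K$, if $p$ and then $N$ are large, each $\sigma\in\Sigma_N$ is
irregular with probability at most $e^{-K\Lambda}$.
\end{lemma}

\begin{proof}
Condition on $h(\sigma)=u\in(-1/2,2)$. It suffices to bound each failure
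probability by $\exp(-Np^{-1+\zeta})$ for some $\zeta>0$ independent of $p$ and
$u$. We may therefore assume that $\max_i|x_i-\xi_i|\le p^{-1/4}$ in
Lemma~\ref{lem:fields}, and that $\sum_ix_i^2\le10N$.

\emph{Property \ref{it:drift}.} Put $\theta=(u+\eps)_+$, and for
$\theta+\eps\le b\le B$ define
\[
f_{b,\theta}(x)=\frac{p^{-4\theta x}}{1+p^{-4bx}},\qquad
f_{b,b}(x)=\frac1{1+p^{4bx}} .
\]
Both functions take values in $[0,1]$. We have $h(\sigma^i)=u-2px_i/N$, and the
derivative of $v\mapsto v_+^2$ is $2$-Lipschitz. Hence
\[
\psi(\sigma^i)/\psi(\sigma)\le p^{-4\theta x_i}\exp\big(4p(\log p)x_i^2/N\big).
\]
Since $\sum_ix_i^2\le10N$, equation \eqref{eq:forward} gives
\begin{equation}\label{eq:Lpsi}
\frac{\cL_b\psi(\sigma)}{\psi(\sigma)}
\le\sum_if_{b,\theta}(x_i)-\sum_if_{b,b}(x_i)+O_p(1).
\end{equation}

We first compare the means. Let $X\sim\cN(u,\frac1{2\log p})$ and
$G(w)=\bbE[p^{-4wX}/(1+p^{-4bX})]$ for $w\in\mathbb R$. The density of $-X$ with
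respect to $X$ is $p^{-4ux}$, which implies
\[
G(u)=G(b).
\]
Moreover $(\log G)''(w)$ is the variance of $y=4X\log p$ under a tilted law with
density $e^{-V(y)}$, where
\[
V(y)=\frac{(y-4u\log p)^2}{16\log p}+wy+\log(1+e^{-by})+\text{const}.
\]
Here $V''\le\frac1{8\log p}+\frac{b^2}4\le B^2$. The Cram\'er--Rao inequality
$\operatorname{Var}(y)\ge1/\bbE V''(y)$ gives $(\log G)''\ge B^{-2}$. As
$\theta-u\ge\eps$ and $b-\theta\ge\eps$, we obtain
\begin{equation}\label{eq:G}
G(\theta)\le e^{-\eps^2/(2B^2)}G(b).
\end{equation}
Also $G(b)\ge\frac12\bbP[X\le0]\ge p^{-1+\eps}$, because $u<1-2\eps$.

Let $\iota=\eps^2/(100B^2)$. For fixed $b$, Bernstein's inequality shows that the
averages of $f_{b,\theta}(\xi_i)$ and $f_{b,b}(\xi_i)$ are within $\iota G(b)$ of
$G(\theta)$ and $G(b)$ respectively, except with probability
$\exp(-\Omega(\iota^2Np^{-1+\eps}))$. We take a union bound over a $p^{-2}$-net
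of values of $b$. Both functions are $\eps^{-1}$-Lipschitz in $b$, uniformly in
$x$, so passing to all $b$ adds an error $o(1)G(b)$. Their logarithms are
$4B\log p$-Lipschitz in $x$, so replacing $\xi_i$ by $x_i$ changes each sum by a
factor $1+o(1)$. By \eqref{eq:G}, the right side of \eqref{eq:Lpsi} is then at
most $-\iota Np^{-1+\eps}\le-3\Lambda$.

\emph{Property \ref{it:tail}.} Let $f(x)=\min(1,p^{\eps-2x})$. Then
$p^{-3x}\ind\{x>\eps/2\}\le p^{-3\eps/2}f(x)$ and $f(x_i)\le2f(\xi_i)$. For
$u\ge1$,
\[
\bbE f(\xi_i)\le p^{\eps}\,\bbE p^{-2\xi_i}\le2p^{\eps+1-2u}\le2p^{-1+\eps}.
\]
Failure of \ref{it:tail} requires $\sum_if(\xi_i)\ge\frac12Np^{-1+5\eps/4}$. By
the Chernoff bound, this has probability at most
$\exp(-\frac12Np^{-1+5\eps/4})$.

\emph{Property \ref{it:nogap}.} If $u\le1+\gamma/2$, then
$\bbP[\xi_i<\gamma-p^{-1/4}]\ge p^{-(1-\gamma/3)^2}$. The lower tail Chernoff
bound completes the proof.
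\end{proof}

Let $\Sreg$ be the event that $H_N$ satisfies:
\begin{align}
|h(\sigma)-h(\sigma^i)|&\le N^{-1/3}\quad\text{for all }\sigma,i,
\label{eq:jumps}\\
\sum_{\sigma}e^{\Lambda\min(h(\sigma)^2,9)}&\le2^Ne^{\eps\Lambda},
\label{eq:count}\\
|\{\sigma\text{ irregular}\}|&\le2^Ne^{-(2B+4)\Lambda}.
\label{eq:irregular}
\end{align}
Each difference in \eqref{eq:jumps} has variance $O_p(N^{-2})$, and each summand
in \eqref{eq:count} has mean $O(\sqrt N)$. A union bound, Markov's inequality and
Lemma~\ref{lem:regular} give $\bbP[\Sreg]\ge1-e^{-\eps\Lambda/2}$.

\subsection{The Density Bound}

Fix $H_N\in\Sreg$. Let $\cD$ be the set of regular configurations, and define
\[
\tau=\inf\{t\ge0:\sigma_t\notin\cD\},\qquad
\nu_t(\sigma)=\bbP[\sigma_t=\sigma,\ \tau>t\mid H_N].
\]
Then $\nu_t$ solves the forward equation on $\cD$ and vanishes elsewhere. Set
\[
\varphi_t(u)=
\begin{cases}
u_+^2,&u\le m_t,\\
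m_t^2+2b_t(u-m_t),&u\ge m_t .
\end{cases}
\]

\begin{proposition}\label{prop:density}
For all $t\le T$ and $\sigma\in\Sigma_N$,
\[
\nu_t(\sigma)\le2^{-N}\exp\big(\Lambda[\varphi_t(h(\sigma))+C\eps]\big).
\]
\end{proposition}

\begin{proof}
While $b_t<2\eps$, apply Lemma~\ref{lem:comparison} on $\cD$ with $\lambda=0$ and
the function $2^{-N}e^{2b_t\Lambda(h+1/2)}$. This gives
$\nu_t\le2^{-N}e^{10\eps\Lambda}$ up to and including the first time $t_0$ at
which $b_t\ge2\eps$. Since $\varphi_t\geq0$, it remains to treat $t\ge t_0$.

Let $\ell=\ell_t=\eps\lfloor m_t/\eps\rfloor\in[2\eps,1]$, and put
$\ell^-=\ell-3\eps$ and $\ell^+=\ell-2\eps$. Define
\begin{align*}
P_t(u)&=(u+\eps)_+^2+9\eps\ell,\\
Q_t(u)&=2b_t(u-\ell^-)+(\ell-2\eps)^2-\eps^2+9\eps\ell,\\
\Psi_t&=2^{-N}e^{\Lambda P_t(h)}\ind\{h<\ell^+\}
       +2^{-N}e^{\Lambda Q_t(h)}\ind\{h\ge\ell^-\}.
\end{align*}
The constants are chosen so that each summand is dominated by the other at the
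height where it is cut off:
\begin{equation}\label{eq:cutoffs}
P_t(\ell^-)-Q_t(\ell^-)=\eps^2,\qquad
Q_t(\ell^+)-P_t(\ell^+)=2\eps(b_t-\ell)+2\eps^2\ge2\eps^2 .
\end{equation}
In particular $\Psi_t\ge2^{-N}$ everywhere. We claim that
\begin{equation}\label{eq:super}
\cL_{b_t}\Psi_t\le e^{-\eps^2\Lambda/2}\,\Psi_t\qquad\text{on }\cD .
\end{equation}

Cutting off a nonnegative function $f$ can only decrease $\cL_bf$ at the points
that are kept. The first summand of $\Psi_t$ is a cut-off multiple of $\psi$, and
$h<\ell^+$ implies $h<1-2\eps$ and $b_t\ge(h+\eps)_++\eps$. So by
Definition~\ref{def:regular}\ref{it:drift}, its contribution to
$\cL_{b_t}\Psi_t$ is nonpositive on $\cD\cap\{h<\ell^+\}$. On $\{h\ge\ell^+\}$ it
contributes at most
\[
N2^{-N}e^{\Lambda P_t(\ell^+)}\le Ne^{-2\eps^2\Lambda}\Psi_t .
\]
By detailed balance, the contribution of the second summand is nonpositive on
$\{h\ge\ell^-\}$. Elsewhere it vanishes unless $h\ge\ell^--N^{-1/3}$, by
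\eqref{eq:jumps}. In that case \eqref{eq:cutoffs} bounds it by
$e^{-(\eps^2-o(1))\Lambda}\Psi_t$. This proves \eqref{eq:super}.

Next we compare different times. While $\ell_t$ is constant, $\Psi_t$ is
nondecreasing because $b_t$ is. Suppose $t<t'$ and $\ell=\ell_t<\ell_{t'}$. Then
$\ell<1$, so $b_t\le\ell+\eps$. For $u=\ell^-+v$ with $v\ge0$,
\[
Q_t(u)-P_t(u)\le6\eps v-v^2\le9\eps^2,\qquad\text{and hence}\qquad
Q_t(u)\le P_{t'}(u).
\]
At $u=\ell_{t'}^+$, this and \eqref{eq:cutoffs} give $Q_t(u)\le Q_{t'}(u)$. The
same then holds for all larger $u$, since $b_t\le b_{t'}$. Also $P_t\le P_{t'}$.
Thus each summand of $\Psi_t$ is at most $\Psi_{t'}$, and
$\Psi_t\le2\Psi_{t'}$.

Finally, $\nu_{t_0}\le e^{10\eps\Lambda}\Psi_{t_0}$ and
$Te^{-\eps^2\Lambda/2}\le1$. Applying Lemma~\ref{lem:comparison} on each of the
at most $1/\eps$ intervals where $\ell_t$ is constant gives
\[
\nu_t\le e\cdot2^{1/\eps}e^{10\eps\Lambda}\Psi_t,\qquad t_0\le t\le T.
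\]
For $u\in(-1/2,2)$, we have $P_t(u)\le\varphi_t(u)+C\eps$ when $u<\ell^+$, and
$Q_t(u)\le\varphi_t(u)+C\eps$ when $u\ge\ell^-$. The proposition follows.
\end{proof}

\section{Hardness of Finding Gapped States for Glauber Dynamics}\label{sec:hard}

In this section we prove Theorem~\ref{thm:main}. We begin with the landscape
obstruction, which does not involve the dynamics.

\subsection{Confinement Above the Threshold}

Set
\[
k=\left\lfloor\frac{\eps^2N}{4000p}\right\rfloor,\qquad
r=\frac{2pk}{N}\le\frac{\eps^2}{2000}.
\]

\begin{definition}\label{def:confined}
A configuration $\sigma$ is \textbf{confined} if there is a set $U\subseteq[N]$
with the following property. For every $z\in\Sigma_N$ that differs from $\sigma$
in at most $4k$ coordinates outside $U$:
\begin{enumerate}[label=(\roman*)]
\item\label{it:low} $h(z)\le1+2\eta$.
\item\label{it:stiff} If $h(z)\ge1+2\eps$, then fewer than $k$ indices
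$i\notin U$ satisfy $\sigma_iz_i\,x_i(z)\le\eps/2$.
\end{enumerate}
We call $\sigma$ \textbf{exceptional} if $1\le h(\sigma)\le1+3\eps$ and $\sigma$
is not confined.
\end{definition}

The quantity $\sigma_iz_i\,x_i(z)$ measures how strongly spin $i$ prefers the
value $\sigma_i$ when the other spins are given by $z$. In the next lemma, the
term $1$ in the exponent is the cost of having $h(\sigma)\ge1$. The point is that
the additional cost $\eta$ does not depend on $\eps$.

\begin{lemma}\label{lem:confine}
Each $\sigma\in\Sigma_N$ is exceptional with probability at most
$e^{-(1+\eta-o(1))\Lambda}$.
\end{lemma}

We first prepare a covariance computation. Fix $\sigma$, and identify each
configuration $z$ with the set $S\subseteq[N]$ on which it differs from $\sigma$.
Write $s(S)=2p|S|/N$ for the rescaled size. Let
$\partial_ih(S)=h(S\cup\{i\})-h(S\setminus\{i\})$, and for $D\subseteq[N]$ define
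\begin{equation}\label{eq:Y}
Y_D(S)=s(D)h(S)+\sum_{i\in D}\partial_ih(S)
=\frac{2p}N\sum_{i\in D}\big(h(z)-\sigma_iz_i\,x_i(z)\big).
\end{equation}
We normalize covariances by $\cov=2\Lambda\operatorname{Cov}$ and
$\var=2\Lambda\operatorname{Var}$. A centered Gaussian $\Xi$ then satisfies
$\bbE e^{\Lambda\Xi}=e^{\Lambda\var(\Xi)/4}$.

\begin{lemma}\label{lem:cov}
Uniformly over sets $S,S',D,D'$ of bounded rescaled size, with
$d=s(S\triangle S')$,
\begin{align*}
\cov(h(S),h(S'))&=e^{-d}+o(1),\\
\cov(Y_D(S),h(S'))&=2s(D\cap S')\,e^{-d}+o(1),\\
\cov(Y_D(S),Y_{D'}(S'))&=
\big[2s(D\cap D')+4s(D\cap S')\,s(D'\cap S)\big]e^{-d}+o(1).
\end{align*}
\end{lemma}

\begin{proof}
The first covariance equals $K_p(d)=(1-d/p)^p$. The functions $K_p$, $-K_p'$ and
$K_p''$ all converge to $e^{-d}$ locally uniformly as $p\to\infty$. Put
$\omega=2p/N$, and let $\chi_i(S)$ be $-1$ if $i\in S$ and $1$ otherwise. Taylor
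expansion gives, for $i\ne j$,
\begin{align*}
\cov(\partial_ih(S),h(S'))&=\omega\,\chi_i(S')K_p'(d)+O(\omega^2),\\
\cov(\partial_ih(S),\partial_jh(S'))
&=\omega^2\chi_i(S')\chi_j(S)K_p''(d)+O(\omega^3),\\
\cov(\partial_ih(S),\partial_ih(S'))&=-2\omega K_p'(d)+O(\omega^2).
\end{align*}
Now sum over the $O(1/\omega)$ indices in each of $D$ and $D'$, using
$\omega\sum_{i\in D}\chi_i(S')=s(D)-2s(D\cap S')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Suppose $1\le h(\sigma)\le1+3\eps$. We build $U$ in steps, starting from
$U=\emptyset$. Given the current $U$, let
\[
M=\max\Big(1+3\eps,\ \max_{S\subseteq U}h(S)\Big).
\]
In the following list, $S$ ranges over subsets of $U$, and $D,F$ range over
subsets of $[N]\setminus U$. We perform the first type of step that is available.
\begin{enumerate}[label=(\Alph*)]
\item\label{st:A}
The maximum of $h(S\cup D)$ over $S$ and $|D|\le5k$ equals $M+\Delta$ with
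$\Delta\ge\eps r$. Choose a maximizer and add $D$ to $U$. This step has
\emph{cost} $\Delta$.
\item\label{st:B}
There are $S$ and $|D|=k$ with $Y_D(S)\ge(1+\eps)r$. Add $D$ to $U$, at cost
$\eps r$.
\item\label{st:C}
There are $S$, $|D|=k$ and $|F|\le4k$ with $Y_D(S\cup F)-Y_D(S)\ge\eps r/2$. Add
$D\cup F$ to $U$, at cost $\eps r$.
\end{enumerate}
The procedure \emph{fails} as soon as the total cost is at least $\eta$. It
\emph{succeeds} if, before this, no step is available. The number of steps is at
most $\lceil\eta/(\eps r)\rceil$, which is bounded independently of $p$ and $N$.
In particular $s(U)$ stays bounded.

\emph{Success implies confinement.} Each step raises $M$ by at most its cost. For
type \ref{st:A} this is because we chose a maximizer. For the other types it is
because at most $5k$ coordinates are added and type \ref{st:A} was unavailable.
So on success $M\le1+3\eps+\eta$. Let $z$ correspond to $S\cup F$, with
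$S\subseteq U$, $F\cap U=\emptyset$ and $|F|\le4k$. As type \ref{st:A} is
unavailable, $h(z)\le M+\eps r\le1+2\eta$, which is \ref{it:low}. If
\ref{it:stiff} failed, then by \eqref{eq:Y} some set $D$ of $k$ indices outside
$U$ would satisfy $Y_D(S\cup F)\ge(1+\frac32\eps)r$. A step of type \ref{st:B} or
\ref{st:C} would then be available. Hence $\sigma$ is confined.

\emph{The probability of failure.} A \emph{record} lists the type of each step
together with the sets used in it. Fix a record. To its $j$-th step we attach a
centered Gaussian $\Xi_j$ and numbers $v_j,e_j,t_j$ as follows.
\[
\begin{array}{c|c|c|c|c}
\text{type}&\Xi_j&v_j&e_j&t_j\\ \hline
\text{(A)}&h(S\cup D)-e^{-s(D)}h(S)&2s(D)&s(D)/2&s(D)\\
\text{(B)}&Y_D(S)&2r&r/2&r\\
\text{(C)}&\frac{10}{\eps}\big(Y_D(S\cup F)-Y_D(S)\big)&r&5r/2&3r
\end{array}
\]
In every row $v_j/4+e_j\le t_j$. We verify three further facts.

First, if the procedure takes this step, then $\Xi_j$ is at least $t_j$ plus the
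cost of the step. For types \ref{st:B} and \ref{st:C} this is immediate. For type
\ref{st:A}, since $h(S)\le M$, $M\ge1+3\eps$ and $s(D)\le5r$,
\[
\Xi_j\ge\Delta+M(1-e^{-s(D)})\ge\Delta+s(D).
\]

Second, $\var(\Xi_j)\le v_j+o(1)$, and the variables
$h(\emptyset),\Xi_1,\Xi_2,\dots$ have pairwise $\cov$ equal to $o(1)$. Both
claims follow from Lemma~\ref{lem:cov}. Up to $o(1)$, the variances for types
\ref{st:A} and \ref{st:B} are $1-e^{-2s(D)}$ and $2r$, and for type \ref{st:C}
the variance is
\[
\frac{100}{\eps^2}\Big(4r(1-e^{-s(F)})+4s(D\cap F)^2\Big)
\le\frac{2000r^2}{\eps^2}\le r .
\]
For the covariances, let $U$ be the set just before step $j$. Each earlier
variable is a combination, with bounded coefficients, of at most two terms
$h(S')$ or $Y_{D'}(S')$ with $S',D'\subseteq U$. Since $D\cap U=\emptyset$, such
a term has covariance $o(1)$ with both $Y_D(S)$ and $Y_D(S\cup F)$. Its
covariance with $h(S\cup D)$ is $e^{-s(D)}$ times its covariance with $h(S)$, up
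to $o(1)$.

Third, given the types of the steps and the cardinalities of the sets $D,F$,
there are at most $\exp(\Lambda[\sum_je_j+o(1)])$ records. Indeed, a set $D$ of
given cardinality can be chosen in at most
\[
\Big(\frac{eN}{|D|}\Big)^{|D|}\le p^{|D|}e^{N/p}=e^{\Lambda(s(D)/2+o(1))}
\]
ways, and likewise for $F$. Each $S\subseteq U$ has only $2^{|U|}=e^{O(N/p)}$
choices.

Now let $\Xi=2h(\emptyset)+\sum_j\Xi_j$. If $h(\sigma)\ge1$ and the procedure
fails with the given record, the first fact gives $\Xi\ge2+\eta+\sum_jt_j$. By
the second fact and Markov's inequality for $e^{\Lambda\Xi}$, this has
probability at most
\[
\exp\Big(\Lambda\Big[-1-\eta+\sum_j(v_j/4-t_j)+o(1)\Big]\Big)
\le\exp\Big(\Lambda\Big[-1-\eta-\sum_je_j+o(1)\Big]\Big).
\]
Sum over records using the third fact, and then over the polynomially many
choices of types and cardinalities.
\end{proof}

Let $\Sconf$ be the event that there are at most $2^Ne^{-(1+\eta/2)\Lambda}$
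exceptional configurations. By Markov's inequality,
$\bbP[\Sconf]\ge1-e^{-\eta\Lambda/4}$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $H_N\in\Sreg\cap\Sconf$, and choose a set $U(\sigma)$ as in
Definition~\ref{def:confined} for each confined $\sigma$. Call an event
\emph{unlikely} if its probability given $H_N$ is at most $e^{-2cN/p}$. We will
show that the conclusions hold outside a bounded number of unlikely events. By
\eqref{eq:count} and \eqref{eq:irregular}, it is unlikely that $\sigma_0$ is
irregular or that $|h(\sigma_0)|\ge\eta$.

All jump rates are at most $1$. So the expected number of jumps from $\sigma$ to
a given neighbor during a set of times $I$, counting jumps up to and including
time $\tau$, is at most $\int_I\nu_t(\sigma)\,dt$. We use this repeatedly. In
Steps 1--3 we consider only times $t\le\min(\tau,T)$.

\paragraph{Step 1: Rare configurations are avoided.}
On $\cD$ we have $\varphi_t(h)\le2B+1$. By Proposition~\ref{prop:density} and
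\eqref{eq:irregular}, a jump to an irregular configuration has probability at
most $NTe^{-2\Lambda}$. At a neighbor of an exceptional configuration we have
$h\le1+4\eps$, so $\varphi_t(h)\le1+C\eps$. Hence a jump to an exceptional
configuration has probability at most $NTe^{(C\eps-\eta/2)\Lambda}$. Both events
are unlikely.

\paragraph{Step 2: Two entropic barriers.}
We claim that outside an unlikely event,
\begin{equation}\label{eq:barriers}
h(\sigma_t)\ge-\eta\ \text{ always},\qquad
h(\sigma_t)\le b_t+\eta\ \text{ whenever }b_t<1 .
\end{equation}
Since $b_t$ is nondecreasing, the first violation must be a jump. By
\eqref{eq:jumps}, it starts from a height within $N^{-1/3}$ of the barrier being
crossed. At either barrier $u$ we have $\varphi_t(u)-u^2=-\eta^2$. So by
Proposition~\ref{prop:density} and \eqref{eq:count}, the possible starting points
have total $\nu_t$-mass at most $e^{(C\eps-\eta^2)\Lambda}$. Multiplying by $NT$
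proves the claim.

\paragraph{Step 3: Excursions above the threshold are trapped.}
An \emph{excursion} is a maximal time interval on which $h(\sigma_t)\ge1+2\eps$.
Call its first configuration $\sigma$ the root. By \eqref{eq:jumps}, we have
$h(\sigma)\le1+3\eps$. Outside the unlikely events above, every root is therefore
confined, and by \eqref{eq:barriers} we have $b_t\ge3/4$ from the start of the
excursion onward. We restrict attention to excursions with these two properties,
which can be checked when the excursion begins.

During such an excursion, let $Z_t$ be the number of coordinates outside
$U(\sigma)$ at which the current state $z$ differs from the root. Initially
$Z_t=0$. Suppose $t<\tau$ and $3k\le Z_t\le4k$. Call $i\notin U(\sigma)$
\emph{soft} if $\sigma_iz_i\,x_i(z)\le\eps/2$. By
Definition~\ref{def:confined}\ref{it:stiff}, there are fewer than $k$ soft
indices.

If $i\notin U(\sigma)$ is not soft and $z_i=\sigma_i$, then $x_i(z)>\eps/2$ and
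spin $i$ flips at rate at most $p^{-3x_i(z)}$. By
Definition~\ref{def:regular}\ref{it:tail}, $Z_t$ therefore increases at rate at
most
\[
k+Np^{-1-\eps/4}\le1.1k .
\]
If $i\notin U(\sigma)$ is not soft and $z_i\ne\sigma_i$, then $x_i(z)<-\eps/2$.
There are at least $2k$ such indices, so $Z_t$ decreases at rate at least
\[
\frac{2k}{1+p^{-3\eps/2}}\ge1.9k .
\]
Thus $(19/11)^{Z_t}$ is a supermartingale in this range. After any jump that
makes $Z_t=3k$, the probability that $Z_t$ reaches $4k$ before it falls below
$3k$, the excursion ends, or time $\tau$ passes, is at most $(11/19)^k$. The
expected number of jumps by time $T$ is at most $NT$, and
\[
NT\,(11/19)^k\le e^{-2cN/p}
\]
by our choice of $c$. So it is unlikely that $Z_t$ reaches $4k$ in any of these
excursions. Otherwise, Definition~\ref{def:confined}\ref{it:low} gives
$h(\sigma_t)\le1+2\eta$ throughout.

\paragraph{Step 4: The upper bound and part \ref{it:gapped}.}
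Outside the unlikely events so far, for all $t\le\min(\tau,T)$ the state
$\sigma_t$ has height in $[-\eta,1+2\eta]$ and is not irregular. So it lies in
$\cD$, which forces $\tau>T$. Together with \eqref{eq:barriers}, we get
$h(\sigma_t)\le m_t+2\eta$ for all $t\le T$. This proves the upper bound in
\ref{it:energy}. Since $2\eta\le\gamma/2$, part \ref{it:gapped} follows from
Definition~\ref{def:regular}\ref{it:nogap}.

\paragraph{Step 5: The lower bound.}
Fix a multiple $a\in[2\eta,1]$ of $\eps$, and suppose that
$t_a=\inf\{t\geq 0:b_t\ge a\}$ is at most $T-1$. We show that it is unlikely that
$\tau>T$ and $h(\sigma_t)<a-\eta$ for some $t\in[t_a+1,T]$.

First consider trajectories that survive until time $t_a$ and then remain in
$A=\cD\cap\{h<a-2\eps\}$. Their density at time $t_a$ is at most
$e^{C\eps\Lambda}\psi$, by Proposition~\ref{prop:density}. For $t\geq t_a$,
Definition~\ref{def:regular}\ref{it:drift} applies on $A$, so we may use
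Lemma~\ref{lem:comparison} with $\lambda=-3\Lambda$. As $\psi\le2^{-N}e^\Lambda$
on $A$, the total mass of these trajectories at time $t_a+1$ is at most
$e^{-\Lambda}$. We may therefore assume that the dynamics visits
$\{h\ge a-2\eps\}$ during $[t_a,t_a+1]$.

Next let $\nu_t'\le\nu_t$ be the density of trajectories with $\tau>t$ that have
visited $\{h\ge a-2\eps\}$ during $[t_a,t]$ and have stayed in $\{h\ge a-\eta\}$
since the first such visit. On the strip
\[
A'=\cD\cap\{a-\eta\le h<a-2\eps\},
\]
the function $\nu_t'$ solves the forward equation and vanishes at time $t_a$. At
a neighbor of $A'$ outside $A'$, either $\nu'_t=0$ or $a-2\eps\le h\le a$. In the
latter case $\nu_t'\le2^{-N}e^{(a^2+C\eps)\Lambda}$ by
Proposition~\ref{prop:density}, because $a\le m_t$. Since $b_t\ge a$,
Lemma~\ref{lem:comparison} with $\lambda=0$ gives, on $A'$,
\[
\nu_t'\le2^{-N}\exp\big(\Lambda\big[a^2+C\eps+2b_t(h-a+\eta)-2a(\eta-2\eps)
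\big]\big).
\]
A jump below $a-\eta$ starts within $N^{-1/3}$ of that height. By
\eqref{eq:count}, such a jump has probability at most
\[
NT\exp\big(\Lambda[a^2-2a\eta-(a-\eta)^2+C\eps]\big)
=NTe^{(C\eps-\eta^2)\Lambda},
\]
so it is unlikely.

We apply this to each of the at most $1/\eps$ values of $a$. Given $t\le T$, let
$a=\eps\lfloor m_{t-1}/\eps\rfloor$. If $a\ge2\eta$, then $t\ge t_a+1$ and
$h(\sigma_t)\ge a-\eta$. If $a<2\eta$, we use $h(\sigma_t)\ge-\eta$ from
\eqref{eq:barriers}. In both cases
$h(\sigma_t)\ge m_{t-1}-3\eta-\eps\ge m_{t-1}-\gamma$.

The unlikely events and the complement of $\Sreg\cap\Sconf$ have total
probability at most $e^{-cN/p}$. This completes the proof. \qed

\section{Fixed Temperatures and the Gibbs Measure}

We finish with the two complementary statements from the introduction. The
parameters below are unrelated to those of Sections~\ref{sec:flat}
and~\ref{sec:hard}.

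\begin{lemma}\label{lem:components}
For any $\eta>0$, if $p\ge p_0(\eta)$ and $N$ is large, then with probability at
least $1-e^{-N/4}$ every connected component of $\{H_N\ge\eta N\}$ in the
hypercube graph has at most $e^{\eta N}$ points.
\end{lemma}

\begin{proof}
Let $n=\lceil8/\eta^2\rceil$. Choose $\delta\in(0,\frac1{10n})$ so that a Hamming
ball of radius $n\lceil\delta N\rceil$ has at most $e^{N\min(\eta,1/n)}$ points.
A component not contained in such a ball contains points $z^{(0)},\dots,z^{(n)}$
with $z^{(j)}$ at distance exactly $j\lceil\delta N\rceil$ from $z^{(0)}$. There
are at most $2^Ne^N$ such tuples, and their pairwise overlaps lie in
$[0,1-2\delta]$. Take $p$ so large that $(1-2\delta)^p\le1/n$. Then
$\sum_{j=1}^nH_N(z^{(j)})$ has variance at most $2nN$. It is at least $n\eta N$
with probability at most $e^{-n\eta^2N/4}\le e^{-2N}$, and a union bound finishes
the proof.
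\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Choose $\eta\in(0,E)$ with $(2+2\beta)\eta\le\alpha/2$. Let $\mathcal K$ be the
union of the components of $\{H_N\ge\eta N\}$ that meet $\{H_N\ge EN\}$. By
Lemma~\ref{lem:components} and Markov's inequality, with exponentially high
probability,
\[
|\mathcal K|\le2^Ne^{-(E^2/2-2\eta)N}.
\]
Also $|H_N(\sigma_0)|<\eta N$ with exponentially high probability, and then
$\sigma_0\notin\mathcal K$. By Lemma~\ref{lem:comparison} and detailed balance,
trajectories with such a start have density at most
$2^{-N}e^{\beta(H_N+\eta N)}$ at all times. Every neighbor of $\mathcal K$
outside $\mathcal K$ has $H_N<\eta N$. So the probability that one of these
trajectories enters $\mathcal K$ by time $e^{(E^2/2-\alpha)N}$ is at most
\[
e^{(E^2/2-\alpha)N}\cdot N|\mathcal K|\cdot2^{-N}e^{2\beta\eta N}
\le Ne^{-\alpha N/2}. \qedhere
\]
\end{proof}

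\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Let $\beta=b\beta_*$, which is at most $1/2$ for large $p$, and let
$Z=\sum_\sigma e^{\beta H_N(\sigma)}$. With $R$ the overlap of two uniformly
random configurations,
\[
\bbE[Z^2]/\bbE[Z]^2=\bbE e^{\beta^2NR^p}\le\bbE e^{NR^2/4}\le\sqrt2 .
\]
The Paley--Zygmund inequality and Gaussian concentration of $\log Z$ show that
$N^{-1}\log(Z/\bbE Z)\to0$ in probability. By Markov's inequality, it suffices to
show that a fixed $\sigma$ is gapped with exponentially high probability when the
law of the disorder is tilted by $e^{\beta H_N(\sigma)}$.

Under this tilt $h(\sigma)\sim\cN(b,\frac1{2\Lambda})$, and the conditional law
in Lemma~\ref{lem:fields} is unchanged. Let $\zeta=(b-1-\gamma)/3$. With
exponentially high probability $h(\sigma)\ge b-\zeta$. Given such a value,
$\bbP[\xi_i<\gamma+p^{-1/4}]\le p^{-(1+\zeta)^2}\le\frac1{2p}$ for large $p$. By
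the Chernoff bound and Lemma~\ref{lem:fields}, with exponentially high
probability at most $N/p$ indices have $x_i(\sigma)<\gamma$.
\end{proof}

\end{document}
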